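\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\e}{{\bf e}}
\newcommand{\vv}{{\bf v}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\Opt}{\operatorname{OPT}}

\begin{document}

\title{Pirates at Anchor:\\[0.1cm]
A Short Proof of the Bicriteria Guarantees for Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Bicriteria Guarantees}
\institute{}
\maketitle

\begin{abstract}
Noel, Suzuki and Vetta proved that, for every $\epsilon\in[0,1]$, the liquid
democracy game has a mixed $\epsilon$-Nash equilibrium, in the multiplicative
sense, with at least an $\epsilon$ fraction of the optimal welfare. We give a
short proof from Brouwer's theorem. Every agent is tied to her optimal choice
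with probability $\epsilon$, and the guarantees for rationality and for
welfare are then two readings of a single inequality. We also show that for
$\epsilon\le\frac1{40}$ it is PPAD-hard to find any $\epsilon$-Nash
equilibrium of the game.
\end{abstract}

\section{Introduction}

In liquid democracy a voter may cast her own ballot or hand it to another
voter, who may hand it on again. She chooses the first step of this journey,
but her satisfaction depends on where it ends. Self-interested voters can
therefore reach outcomes that serve them all badly. How much rationality must
be given up to recover a good outcome? Noel, Suzuki and Vetta~\cite{NSV21}
found the exact rate of exchange. The purpose of this paper is to give a
simpler proof of their theorem.

\subsection{Background}

Delegation was studied as a game by Bloembergen et al.~\cite{BGL19} and by
Escoffier et al.~\cite{EGP19}. The game of~\cite{NSV21} generalizes the latter
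model. It may have no pure Nash equilibrium, and its mixed Nash equilibria may
all have a negligible fraction of the optimal welfare~\cite{NSV21}. This is
the reason for turning to approximate equilibria.

The proof in~\cite{NSV21}, which is the only earlier one we know of, runs as
follows. An optimal solution is first rearranged into a union of stars. The
centres of the stars are required to vote with probability at least
$\epsilon$, while the leaves are left free. Kakutani's theorem is applied to
the resulting best-response correspondence, once its values are shown to be
non-empty and convex and its graph closed. Rationality and welfare are then
verified separately, each with one argument for centres and another for
leaves. The rationality of the centres is checked by expanding their
utilities as sums over directed paths.

We keep the central idea of~\cite{NSV21}, namely to make the optimal voters
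vote with probability at least $\epsilon$ and then take a fixed point. Other
ingredients also have a history. Games with compulsory minimum probabilities
are due to Selten~\cite{Sel75}. Moving weight towards an optimal profile, to
trade stability for welfare, appears in the work of Czumaj et
al.~\cite{CFJ15} on bimatrix games. The nearest-point map that we use comes
from the textbook proof~\cite[Chapter~I]{KS80} of the theorem of Hartman and
Stampacchia~\cite{HS66} on variational inequalities. A lower bound on voting
probabilities also yields a welfare guarantee in the recent, different
delegation model of Brill et al.~\cite{BCG26}.

\subsection{Contributions}

The game is defined in Section~\ref{sec:model}. In Section~\ref{sec:main} we
prove the main theorem of~\cite{NSV21} in full.

\begin{thm}[\cite{NSV21}]\label{thm:main}
Let $\epsilon\in[0,1]$. Every instance of the liquid democracy game has an
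$\epsilon$-Nash equilibrium $\x$ with $\SW(\x)\ge\epsilon\cdot\Opt$.
\end{thm}

The simplification comes from restricting \emph{every} agent in the same way.
Each is given an \emph{anchor}, her representative in an optimal solution,
whom she must choose with probability at least $\epsilon$. At a fixed point,
her utility satisfies
\[
\text{utility}\ \ge\ \epsilon\cdot(\text{value of her anchor})
\ +\ (1-\epsilon)\cdot(\text{value of any choice}).
\]
Discarding the first term gives rationality. Taking the choice to be the
anchor gives welfare. There is thus no division into centres and leaves, no
structural lemma on optimal solutions, and no sum over paths. There are also
no set-valued maps: Brouwer's theorem replaces Kakutani's, and we do not
assume Nash's theorem or any result about delegation games. The whole proof
consists of two short paragraphs.

For completeness we also verify that the factor $\epsilon$ is best possible,
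using a three-agent case of the example in~\cite{NSV21}.

\begin{thm}[\cite{NSV21}]\label{thm:tight}
Given $\epsilon\in[0,1]$ and $\gamma>0$, there is an instance with
$\Opt\ge1$ in which every $\epsilon$-Nash equilibrium $\x$ has
$\SW(\x)\le\epsilon\cdot\Opt+\gamma$.
\end{thm}

One might hope to go further and replace the fixed point by an efficient
construction. Section~\ref{sec:extensions}, which is not needed for the two
theorems above, shows that this is unlikely when $\epsilon$ is small.

\begin{thm}\label{thm:hard}
For each fixed $\epsilon\in[0,\frac1{40}]$, finding an $\epsilon$-Nash
equilibrium of the liquid democracy game is PPAD-hard, even with no
requirement on welfare.
\end{thm}

\section{A Model of Liquid Democracy}\label{sec:model}

The model is that of~\cite{NSV21}.

\subsection{The Liquid Democracy Game}

The agents are $V=\{1,\dots,n\}$. Each agent $i$ either abstains or chooses
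one agent $j$, thereby creating an arc $(i,j)$ of the \emph{delegation graph}.
Choosing $j=i$ means voting, and choosing $j\ne i$ means delegating to $j$.
Follow the arcs from $i$. If this walk reaches an agent $j$ who votes, then
$j$ is the \emph{guru} of $i$, and $i$ receives a given utility
$u_{ij}\in[0,1]$. In particular, an agent who votes is her own guru. If the
walk reaches no such agent, then $i$ has no guru and receives $0$. The
\emph{social welfare} is the sum of the utilities, and $\Opt$ is its maximum
over all delegation graphs.

\subsection{Mixed Strategy Equilibria}

A mixed strategy of agent $i$ is a vector $\x_i\in\mathbb{R}^n_+$ with
$\sum_j x_{ij}\le1$. She chooses $j$ with probability $x_{ij}$ and abstains
with the remaining probability, independently of the other agents. For a
profile $\x=(\x_1,\dots,\x_n)$, write $u_i(\x)$ for her expected utility and
$\SW(\x)=\sum_i u_i(\x)$. As this is an average over delegation graphs,
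randomizing does not raise the optimum.

Let $v_{ij}(\x)\ge0$ be the expected utility of $i$ when she chooses $j$ and
the others play according to $\x$. Put
$\vv_i(\x)=(v_{i1}(\x),\dots,v_{in}(\x))$. Its entries are polynomials in the
strategies $\x_{-i}$ of the other agents, so they are continuous. Conditioning
on the choice of $i$ gives, for each of her mixed strategies $\y$,
\begin{equation}\label{eq:linear}
u_i(\y,\x_{-i})=\langle\y,\vv_i(\x)\rangle .
\end{equation}
If $i$ chooses $j$ and $j$ votes, then $j$ is the guru of $i$. Hence
\begin{equation}\label{eq:direct}
v_{ij}(\x)\ \ge\ x_{jj}\cdot u_{ij}\qquad\text{for all } i,j\in V .
\end{equation}
This includes $j=i$, where $v_{ii}(\x)=u_{ii}$.

The profile $\x$ is an \emph{$\epsilon$-Nash equilibrium} if
$u_i(\x)\ge(1-\epsilon)\cdot u_i(\y,\x_{-i})$ for every agent $i$ and every
mixed strategy $\y$. By~\eqref{eq:linear}, this is the same as
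\begin{equation}\label{eq:NE}
u_i(\x)\ \ge\ (1-\epsilon)\cdot v_{ij}(\x)\qquad\text{for all } i,j\in V .
\end{equation}

\section{The Price of Stability of Approximate Nash Equilibria}
\label{sec:main}

We use two standard facts.
\begin{itemize}
\item[$\bullet$] \emph{Brouwer's theorem.} A continuous map from a non-empty
compact convex subset of $\mathbb{R}^m$ to itself has a fixed point.
\item[$\bullet$] \emph{Nearest points}~\cite[Chapter~I]{KS80}. If
$C\subseteq\mathbb{R}^n$ is non-empty, compact and convex, then each
$\z\in\mathbb{R}^n$ has a unique nearest point $\pi(\z)$ in $C$. The map $\pi$
is continuous, and $\langle\y-\pi(\z),\z-\pi(\z)\rangle\le0$ for all
$\y\in C$.
\end{itemize}

\subsection{An Anchored Solution}

Fix $\epsilon\in[0,1]$, and let $\e_1,\dots,\e_n$ be the standard basis of
$\mathbb{R}^n$.

\begin{lem}\label{lem:anchor}
For any choice of anchors $s\colon V\to V$, there is a profile $\x$ such
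that, for all $i,j\in V$, we have $x_{i,s(i)}\ge\epsilon$ and
\begin{equation}\label{eq:key}
u_i(\x)\ \ge\ \epsilon\cdot v_{i,s(i)}(\x)+(1-\epsilon)\cdot v_{ij}(\x).
\end{equation}
\end{lem}

\begin{proof}
Let $K_i$ be the convex hull of the points
$\epsilon\,\e_{s(i)}+(1-\epsilon)\,\e_j$, for $j\in V$. Its elements are mixed
strategies with weight at least $\epsilon$ on $s(i)$. Let $\pi_i$ be the
nearest-point map onto $K_i$. By Brouwer's theorem, the continuous map
\[
\x\ \longmapsto\ \Big(\pi_i\big(\x_i+\vv_i(\x)\big)\Big)_{i\in V}
\]
from $K_1\times\dots\times K_n$ to itself has a fixed point $\x$. Then $\x_i$
is the point of $K_i$ nearest to $\x_i+\vv_i(\x)$, so
$\langle\y-\x_i,\vv_i(\x)\rangle\le0$ for all $\y\in K_i$.
By~\eqref{eq:linear}, this says $u_i(\x)\ge\langle\y,\vv_i(\x)\rangle$. Take
$\y=\epsilon\,\e_{s(i)}+(1-\epsilon)\,\e_j$. \qed
\end{proof}

\subsection{Both Guarantees from One Inequality}

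\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Let $s(i)$ be the guru of $i$ in an optimal delegation graph, with $s(i)=i$ if
she has none. Then $s(s(i))=s(i)$ and $\sum_i u_{i,s(i)}\ge\Opt$. Take $\x$
from Lemma~\ref{lem:anchor}. Discarding the non-negative first term
of~\eqref{eq:key} leaves~\eqref{eq:NE}, so $\x$ is an $\epsilon$-Nash
equilibrium. Putting $j=s(i)$ in~\eqref{eq:key} and using~\eqref{eq:direct}
gives
\[
u_i(\x)\ \ge\ v_{i,s(i)}(\x)\ \ge\ x_{s(i),s(i)}\cdot u_{i,s(i)}
\ \ge\ \epsilon\cdot u_{i,s(i)},
\]
where the last step holds because $s(i)$ is her own anchor. Summing over $i$
gives $\SW(\x)\ge\epsilon\cdot\Opt$. \qed

\medskip
The profile $\x$ has a simple meaning. Suppose that each agent's choice is
independently overwritten by her anchor with probability $\epsilon$. The right
side of~\eqref{eq:key} is then the payoff to $i$ for choosing $j$, and $\x$
describes the play at a Nash equilibrium of this modified game. A reader
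content to quote Nash's theorem~\cite{Nash51} may take this observation as the
proof of Lemma~\ref{lem:anchor}.

\subsection{A Tight Example}

\noindent\emph{Proof of Theorem~\ref{thm:tight}.}
Let $\delta=\min\{\gamma/2,1\}$. Take three agents with
$u_{11}=u_{21}=\delta$, $u_{32}=1$, and all other utilities zero. Then
$\Opt\ge1$, and every profile has $\SW(\x)\le2\delta+x_{22}$. So it is enough
to show that $x_{22}\le\epsilon$ in every $\epsilon$-Nash equilibrium, and we
may assume $\epsilon<1$.

For agent~1, condition~\eqref{eq:NE} gives
$\delta x_{11}=u_1(\x)\ge(1-\epsilon)\delta$, so $x_{11}>0$. Agent~2 gains
only if agent~1 votes and she herself does not. By~\eqref{eq:NE}
and~\eqref{eq:direct},
\[
\delta\,x_{11}(1-x_{22})\ \ge\ u_2(\x)\ \ge\ (1-\epsilon)\cdot v_{21}(\x)
\ \ge\ (1-\epsilon)\,\delta\,x_{11}.
\]
Dividing by $\delta x_{11}$ gives $x_{22}\le\epsilon$. \qed

\medskip
The \emph{price of stability} for $\epsilon$-Nash equilibria is the infimum,
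over instances with $\Opt>0$, of the fraction of $\Opt$ attained by the best
such equilibrium. By Theorems~\ref{thm:main} and~\ref{thm:tight}, it
equals~$\epsilon$.

\section{Extensions and Computational Complexity}\label{sec:extensions}

\subsection{Beyond the Optimal Solution and Beyond Delegation}

\noindent$\bullet$ \emph{Individual Guarantees.}
The proof of Theorem~\ref{thm:main} uses optimality only in the final sum.
Starting from \emph{any} delegation graph, it yields an $\epsilon$-Nash
equilibrium in which each agent keeps at least an $\epsilon$ fraction of her
utility in that graph.

\smallskip
\noindent$\bullet$ \emph{Polymatrix Games.}
Lemma~\ref{lem:anchor} uses only continuity and~\eqref{eq:linear}, so it holds
in every finite game, with $s(i)$ and $j$ denoting actions of player $i$.
Consider a polymatrix game, where the payoff of $i$ at a pure profile $a$ is
$\sum_{k\ne i}A_{ik}(a(i),a(k))$, and suppose all entries $A_{ik}(\cdot,\cdot)$
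are non-negative. Anchor the players at an optimal pure profile $s$. As
before, \eqref{eq:key} shows that $\x$ is an $\epsilon$-Nash equilibrium and
that
\[
u_i(\x)\ \ge\ v_{i,s(i)}(\x)\ \ge\ \epsilon\cdot\sum_{k\ne i}A_{ik}(s(i),s(k)).
\]
So Theorem~\ref{thm:main} holds for these games too, and in particular for
two-player games with non-negative payoffs.

\subsection{Computational Aspects}

Noel et al.~\cite{NSV21} asked for a polynomial time algorithm that attains
the guarantees of Theorem~\ref{thm:main} for all $\epsilon>0$. By
Theorem~\ref{thm:hard}, there is none unless every problem in PPAD can be
solved in polynomial time. Our reduction follows the pattern of the hardness
proofs for threshold games in~\cite{PP21,DFHM22}.

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate
involves three distinct nodes $a,b,c$, and each node is an output of exactly
one gate. The task is to give each node a value in $\{0,1,\bot\}$ so that all
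gates are satisfied. There are two types of gate.
\begin{itemize}
\item[$\bullet$] \textsc{Nor} has inputs $a,b$ and output $c$. If both inputs
have value $0$, the output must have value $1$. If some input has value $1$,
the output must have value~$0$.
\item[$\bullet$] \textsc{Purify} has input $a$ and outputs $b,c$. At least one
output must have a value in $\{0,1\}$. If the input has a value in $\{0,1\}$,
both outputs must have that value.
\end{itemize}
Deligkas et al.~\cite[Theorem~2.1]{DFHM22} proved that \textsc{Pure-Circuit}
is PPAD-complete.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:hard}.}
An $\epsilon$-Nash equilibrium with $\epsilon\le\frac1{40}$ is a
$\frac1{40}$-Nash equilibrium, so let $\epsilon=\frac1{40}$. Given a circuit,
create an agent for each node. Every agent $i$ will have a set $N(i)$ of one
or two other agents. For $j\ne i$, we put $u_{ij}=1$ if $j\in N(i)$ and
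$u_{ij}=0$ otherwise. For a \textsc{Nor} gate, let $N(c)=\{a,b\}$. For a
\textsc{Purify} gate, add two new agents $b',c'$ and let
\[
N(b')=N(c')=\{a\},\qquad N(b)=\{b'\},\qquad N(c)=\{c'\}.
\]
Set $u_{b'b'}=\frac1{10}$ for each such agent $b'$, and $u_{ii}=\frac25$ for
every other agent $i$.

Let $\x$ be a $\frac1{40}$-Nash equilibrium. Write $p_i=x_{ii}$ and
$d_i=\max_{j\ne i}v_{ij}(\x)$. When $i$ delegates, she gains only if some
member of $N(i)$ votes. Together with~\eqref{eq:direct}, this gives
\begin{equation}\label{eq:sandwich}
\max_{j\in N(i)}p_j\ \le\ d_i\ \le\ \sum_{j\in N(i)}p_j .
\end{equation}
Give $i$ the value $0$ if $p_i\le\frac1{20}$, the value $1$ if
$p_i\ge\frac{19}{20}$, and the value $\bot$ otherwise. By~\eqref{eq:linear}
and~\eqref{eq:NE},
\[
p_i\,u_{ii}+(1-p_i)\,d_i\ \ge\ u_i(\x)\ \ge\ \tfrac{39}{40}\max\{u_{ii},d_i\}.
\]
If $d_i\ge2u_{ii}$, the left side is at most $(1-\frac{p_i}2)d_i$. If
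$d_i\le\frac12u_{ii}$, it is at most $\frac{1+p_i}2u_{ii}$. Consequently,
\begin{equation}\label{eq:threshold}
d_i\ge2u_{ii}\ \Rightarrow\ i\text{ has value }0,
\qquad
d_i\le\tfrac12u_{ii}\ \Rightarrow\ i\text{ has value }1.
\end{equation}

Now combine~\eqref{eq:sandwich} and~\eqref{eq:threshold}. If some member of
$N(i)$ has value $1$, then $d_i\ge\frac{19}{20}\ge2u_{ii}$, so $i$ has value
$0$. If all members of $N(i)$ have value $0$, then
$d_i\le\frac1{20}|N(i)|\le\frac12u_{ii}$, so $i$ has value $1$. Thus every
\textsc{Nor} gate is satisfied. Also, an input in $\{0,1\}$ to a
\textsc{Purify} gate is negated twice on its way to each output, and so is
copied.

It remains to check that a \textsc{Purify} gate always has an output in
$\{0,1\}$. By~\eqref{eq:sandwich}, $d_{b'}=d_{c'}=p_a$. If
$p_a\ge\frac15=2u_{b'b'}$, then $b'$ has value $0$, so $b$ has value $1$.
Otherwise $p_a<\frac15=\frac12u_{c'c'}$, so $c'$ has value $1$ and $c$ has
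value $0$. Hence the values solve the circuit. Both the game and the values
can be computed in polynomial time. \qed

\medskip
Theorem~\ref{thm:hard} does not say that every proof of
Theorem~\ref{thm:main} must invoke a fixed point theorem. It does say that,
for small $\epsilon$, the objects whose existence is asserted are at least as
hard to find as approximate Brouwer fixed points. We have not tried to
optimize the constant $\frac1{40}$, and we leave open the exact range of
$\epsilon$ for which an $\epsilon$-Nash equilibrium can be found efficiently.

\begin{thebibliography}{99}

\bibitem{BGL19}
Bloembergen, D., Grossi, D., Lackner, M.: On rational delegations in liquid
democracy. In: Proceedings of AAAI, pp. 1796--1803 (2019)

\bibitem{BCG26}
Brill, M., Colley, R., George, A.-M., Lisowski, G., Papasotiropoulos, G.,
Schmidt-Kraepelin, U.: Cycles in liquid democracy: a game-theoretic
justification. arXiv:2607.12610 (2026)

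\bibitem{CFJ15}
Czumaj, A., Fasoulakis, M., Jurdzi\'nski, M.: Approximate Nash equilibria with
near optimal social welfare. In: Proceedings of IJCAI, pp. 504--509 (2015)

\bibitem{DFHM22}
Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Pure-Circuit:
strong inapproximability for PPAD. In: Proceedings of FOCS (2022).
arXiv:2209.15149

\bibitem{EGP19}
Escoffier, B., Gilbert, H., Pass-Lanneau, A.: The convergence of iterative
delegations in liquid democracy in a social network. In: Proceedings of SAGT,
pp. 284--297 (2019)

\bibitem{HS66}
Hartman, P., Stampacchia, G.: On some non-linear elliptic
differential-functional equations. Acta Mathematica \textbf{115}, 271--310
(1966)

\bibitem{KS80}
Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities
and Their Applications. Academic Press (1980)

\bibitem{Nash51}
Nash, J.: Non-cooperative games. Annals of Mathematics \textbf{54}(2),
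286--295 (1951)

\bibitem{NSV21}
Noel, J.A., Suzuki, M., Vetta, A.: Pirates in Wonderland: liquid democracy has
bicriteria guarantees. arXiv:2105.05142 (2021)

\bibitem{PP21}
Papadimitriou, C., Peng, B.: Public goods games in directed networks. In:
Proceedings of EC (2021). arXiv:2106.00718

\bibitem{Sel75}
Selten, R.: Reexamination of the perfectness concept for equilibrium points in
extensive games. International Journal of Game Theory \textbf{4}(1), 25--55
(1975)

\end{thebibliography}

\end{document}
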